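# On Relativistic Averaging: RaGANs Penalize the Worst Sample in the Batch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Relativistic average GANs (RaGANs) measure that Relativistic paired GANs (RpGANs) do not. With the logistic loss, the RpGAN divergence is within universal constants of the Jensen–Shannon divergence (JSD). The RaGAN divergence at batch size $k$ is within universal constants of the JSD plus a penalty on the *worst* density ratio in the batch. This penalty starts exactly when the ratio leaves $[1/3,3]$. The result holds for all distributions and all batch sizes, and extends to other losses. Thus a small RaGAN divergence certifies that no event of probability at least $1/k$ has been dropped. We also identify the losses for which averaging strengthens the topology, and show that pairing never does. With $n$ data points and critics of VC dimension $d$, RaGANs reproduce events down to probability of order $d\log n/n$ within a constant factor, even if the generator is mildly misspecified. Finally, for mixture generators, simultaneous stochastic gradient training of the zero-sum RaGAN provably keeps rare modes that RpGANs and standard GANs provably lose.

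## 1 Introduction

A generative adversarial network (GAN) (Goodfellow et al., 2014) trains a generator against a critic that scores real and fake data. Jolicoeur-Martineau (2018) proposed applying the loss to a difference of scores. RpGANs compare a sample with one sample of the opposite type, while RaGANs compare it with the mean of the opposite mini-batch. The first is the objective of R3GAN (Huang et al., 2024). The second is used in super-resolution (Wang et al., 2018) and preference optimization (Jiang et al., 2026).

Jolicoeur-Martineau (2019) proved that both objectives define divergences, and that they satisfy $D^{Sy}\le D^{Rp}\le D^{Ra}$, where $D^{Sy}$ is the non-relativistic divergence. That paper ends by asking why RaGANs do better than RpGANs. The inequalities cannot answer this, because they do not say which errors the larger divergence detects.

We identify these errors. An RpGAN charges for a missing mode in proportion to its probability. A logistic RaGAN charges in proportion to the probability that the mode appears anywhere in the batch. On errors where the density ratio stays in $[1/3,3]$, the two agree up to constants. Averaging therefore changes which errors a limited generator prefers to make.

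Our contributions are as follows:

1. We characterize the RaGAN divergence up to constants, uniformly in the distributions and the batch size (Theorem 3.1).
2. We show that pairing and centering always give the total variation topology, and we find exactly when averaging gives a stronger one (Theorem 3.2).
3. We extend the characterization to restricted critics, and obtain two-sided coverage from finite data down to a nearly optimal probability (Theorem 4.1).
4. We prove that stochastic gradient training of RaGANs covers rare modes under misspecification, and that the same training of RpGANs and standard GANs can fail to (Theorems 5.1 and 5.2).

## 2 Background

Let $P$ and $Q$ be the real and fake distributions, with densities $p$ and $q$ relative to a common measure. Critics are bounded measurable functions. We write $Pu=\int u\,dP$ and

$$\delta=\frac{p-q}{p+q},\qquad \Lambda_r=\int|\delta|^r(p+q).$$

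Then $\Lambda_1$ is twice the total variation (TV) distance, and $\Lambda_1^2/2\le\Lambda_2\le\Lambda_1$. Also, $\Lambda_2$ is within universal constants of the JSD (Topsøe, 2000).

### 2.1 Losses

A *loss* is a concave $f:\mathbb R\to\mathbb R$ with $f(0)=0$, $f'(0)>0$ and $M=\sup f<\infty$. By rescaling the critic, we take $f'(0)=1$. Put

$$h(t)=t-f(t)\ge0,\qquad a=\lim_{t\to\infty}\frac{f(t)}t\in[-\infty,0],\qquad b=\lim_{t\to-\infty}\frac{f(t)}t\in[1,\infty].$$

We call $f$ *regular* if two conditions hold. First, $h(t)/t^2$ has a positive finite limit at $0$. Second, either $a<-1$ or $f$ has an affine asymptote at each of $\pm\infty$. The logistic and least-squares losses are regular.

### 2.2 Relativistic GANs

Let $x,x_1,x_2,\dots\sim P$ and $y,y_1,y_2,\dots\sim Q$ be independent. For a critic $C$, write

$$X=C(x),\quad Y=C(y),\quad \bar X=\frac1k\sum_{i\le k}C(x_i),\quad \bar Y=\frac1k\sum_{j\le k}C(y_j).$$

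The expectation of the mini-batch RaGAN objective, and its optimal value, are

$$V_k(C;P,Q)=\mathbb Ef(X-\bar Y)+\mathbb Ef(\bar X-Y),\qquad D_k(P,Q)=\sup_CV_k(C;P,Q).$$

For $k=\infty$ the batch means are the true means. In the notation of Jolicoeur-Martineau (2019), $D_1=D^{Rp}$ and $D_\infty=D^{Ra}$. Since $V_k(C;P,Q)=V_k(-C;Q,P)$, each $D_k$ is symmetric.

The non-relativistic divergence is $D^{Sy}=\sup_C\,\mathbb Ef(X)+\mathbb Ef(-Y)$. The centered divergence $D^{Rc}$ is the same supremum over critics with $(P+Q)C=0$.

### 2.3 Mode coverage

Zhong et al. (2019) asked for pointwise coverage, meaning $q\ge cp$ everywhere, and observed that the usual divergences do not certify it. They obtained it by boosting, assuming that the generator can approximate every reweighting of the data. Lin et al. (2018) made GANs more sensitive to mode collapse by *packing* several samples into the input of the critic. Chen et al. (2025) proved coverage guarantees for models with computable likelihoods. Our guarantees concern the unmodified RaGAN objective, which uses only samples and a single-input critic.

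The closest theory of relativistic losses concerns RpGANs. Sun et al. (2020) showed that the empirical loss with a fixed pairing has no bad basins. Huang et al. (2024) proved local convergence with gradient penalties. Neither result compares pairing with averaging.

## 3 Relativistic Divergences

### 3.1 Main theorem

When $a>-1$ and $b<\infty$, define the *shortfalls*

$$w_P=\Big(1+a-(1+b)\frac qp\Big)_+,\qquad w_Q=\Big(1+a-(1+b)\frac pq\Big)_+. \tag{1}$$

Each is set to zero where its denominator vanishes. A shortfall is positive exactly when the density ratio exceeds

$$\kappa=\frac{1+b}{1+a}.$$

When $a\le-1$, both shortfalls are zero. The worst shortfalls in the batch are

$$W_P=\max_{i\le k}w_P(x_i),\qquad W_Q=\max_{j\le k}w_Q(y_j).$$

For $k=\infty$ these are almost surely the essential suprema.

**Theorem 3.1.** *Let $f$ be regular. There are $c,K>0$, depending only on $f$, such that for all $P,Q$ and all $1\le k\le\infty$,*

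$$c\,\big(\Lambda_2+\mathbb EW_P^2+\mathbb EW_Q^2\big)\ \le\ D_k(P,Q)\ \le\ K\,\big(\Lambda_2+\mathbb EW_P^2+\mathbb EW_Q^2\big).$$

*In contrast, $D^{Rc}$, $D^{Sy}$ and $D^{Rp}$ all lie between $c\Lambda_2$ and $K\Lambda_2$.*

*For the hinge loss the same lower bounds hold, and $D_k\le K(\Lambda_1+\mathbb EW_P+\mathbb EW_Q)$.*

For the logistic loss, the theorem says that $D^{Rp}\asymp\mathrm{JSD}$, whereas

$$D_k\ \asymp\ \mathrm{JSD}+\mathbb E\max_{i\le k}\Big(1-3\frac{q(x_i)}{p(x_i)}\Big)_+^2+\mathbb E\max_{j\le k}\Big(1-3\frac{p(y_j)}{q(y_j)}\Big)_+^2 .$$

The second term measures the most neglected real sample in the batch. The third measures the most over-produced fake sample. Appendix A sketches the proof and Appendix B gives it in full.

### 3.2 Subtypes of losses

The three usual losses behave differently.

| Loss | $f(t)$ | $a$ | $b$ | Threshold $\kappa$ |
|---|---|---|---|---|
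| Logistic | $t-\log\cosh t$ | $0$ | $2$ | $3$ |
| Hinge | $\min(t,1)$ | $0$ | $1$ | $2$ |
| Least squares | $t-t^2/4$ | $-\infty$ | $\infty$ | none |

With least squares, averaging changes the divergence by at most a constant factor. With the other two losses, it gives a certificate.

**Corollary 3.1.** *For the logistic or hinge loss, every event $A$ with $P(A)\ge1/k$ satisfies*

$$Q(A)\ \ge\ \frac{1-\sqrt{8D_k(P,Q)}}{\kappa}\,P(A).$$

*The same holds with $P$ and $Q$ exchanged. For $k=\infty$ the densities satisfy these inequalities almost everywhere.*

So $D^{Ra}$ is a bounded divergence that certifies pointwise coverage in both directions. No Csiszár divergence whose generating function is finite on $(0,\infty)$ can do this, since any fixed ratio is cheap on a sufficiently small set.

A two-point example can be solved exactly. Let $f$ be nondecreasing, $P=(m,1-m)$ and $Q=(0,1)$. The critic $(t,0)$ has value $mf(t)+\mathbb Ef(tN/k)$, where $N\sim\mathrm{Bin}(k,m)$. Letting $t\to\infty$ gives

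$$D^{Rp}=2Mm,\qquad D_k=M\big[m+1-(1-m)^k\big],\qquad D^{Ra}=M(1+m). \tag{2}$$

For comparison, $D^{Sy}\le M\Lambda_1$ always holds, because $f(t)+f(-t)\le0$. A packed critic that sees all $k$ samples therefore attains at most $2M[1-(1-m)^k]$ here. The RaGAN critic attains at least half of that.

### 3.3 Strength of the divergence

The next result needs no regularity.

**Theorem 3.2.** *Let $f$ be any loss and let $(P_n,Q_n)$ be any sequence of pairs.*

1. *Each of $D^{Rc}$, $D^{Sy}$, $D^{Rp}$ and $D_k$, for fixed finite $k$, tends to zero if and only if $\mathrm{TV}(P_n,Q_n)\to0$.*
2. *If $a\le-1$, the same is true of $D^{Ra}$. If $a>-1$, then $D^{Ra}$ is strictly stronger than TV.*
3. *If $a>-1$ and $b<\infty$, then $D^{Ra}(P_n,Q_n)\to0$ if and only if*

$$\mathrm{TV}(P_n,Q_n)\to0\quad\text{and}\quad\limsup_n\ \|\log(p_n/q_n)\|_{L^\infty(P_n+Q_n)}\le\log\kappa .$$

The proof is in Appendix C. Part 3 shows that $\kappa$ cannot be lowered in Corollary 3.1.

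Theorem 3.2 of Jolicoeur-Martineau (2019) states that $D^{Sy}$, $D^{Rp}$ and $D^{Ra}$ strictly increase in strength, but its proof gives only the inequalities. We see that the first step is never strict, and that the second is strict exactly when $a>-1$.

## 4 Estimators

### 4.1 Mini-batch bias

The mini-batch objective is usually viewed as a biased estimate of the population RaGAN objective. It is also an unbiased estimate of $V_k$, whose supremum $D_k$ is itself a divergence. These divergences increase from $D^{Rp}$ to $D^{Ra}$ (Lemma B.1).

The bias was small for the trained critics measured by Jolicoeur-Martineau (2019). It is not uniformly small: in (2), $D^{Ra}-D_k\to M$ as $m\to0$, for every finite $k$. The batch size sets the smallest probability that the objective protects. The all-pairs estimator for RpGANs has no such effect, since its expectation is $V_1$ at every batch size.

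### 4.2 Restricted critics and finite data

In the rest of the main text, $f$ is logistic and $k$ is finite.

Let $\mathcal A$ be a family of events closed under complements. A class of critics $\mathcal C$ *has level sets $\mathcal A$* if:

- $\{C>t\}\in\mathcal A$ for all $C\in\mathcal C$ and $t\in\mathbb R$;
- for $A\in\mathcal A$ and $\lambda>0$, the function $\lambda1_A$ is a bounded pointwise limit of members of $\mathcal C$ shifted by constants.

Any network followed by an output unit $s\mapsto\lambda\,\mathrm{clip}(s,t_1,t_2)$ with free parameters is an example. For ReLU networks, $\mathcal A$ then has finite VC dimension (Bartlett et al., 2019).

Let $D_{k,\mathcal C}=\sup_{C\in\mathcal C}V_k$. Let $\Delta(P,Q)$ be the least $s\in[0,1]$ such that, for all $A\in\mathcal A$,

$$\sqrt{P(A)}\le\sqrt{Q(A)}+s,\qquad(1-s)\sqrt{P(A)}\le\sqrt{3Q(A)}+\frac s{\sqrt k}, \tag{3}$$

and such that (3) also holds with $P$ and $Q$ exchanged. Put $\omega(t)=t\log(e+1/t)$, with $\omega(0)=0$.

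**Theorem 4.1.** *There is a universal $K$ such that, if $\mathcal C$ has level sets $\mathcal A$, then*

$$\tfrac14\Delta^2\le D_{k,\mathcal C}\le K\,\omega(\Delta^2).$$

*Suppose also that $\mathcal A$ has VC dimension $d$ and satisfies the usual measurability conditions. Let $P_n$ be the empirical distribution of $n$ samples from $P$, and put*

$$\xi=\frac{4\big(d\log(2n+1)+\log(8/\eta)\big)}n .$$

*Let $\hat Q$ minimize $D_{k,\mathcal C}(P_n,\cdot)$, to within $k\xi$, over any family $\mathcal G$ of distributions. With probability at least $1-\eta$,*

$$\Delta(P,\hat Q)^2\le K\,\omega\Big(\inf_{Q\in\mathcal G}\Delta(P,Q)^2+k\xi\Big).$$

**Corollary 4.1.** *There is a universal $c>0$ with the following property. Suppose that some $Q\in\mathcal G$ has $|dQ/dP-1|\le c$, and that $k=\lfloor c/\xi\rfloor\ge1$. With probability at least $1-\eta$,*

$$\tfrac14P(A)\le\hat Q(A)\le4P(A)\qquad\text{for every }A\in\mathcal A\text{ with }P(A)\ge2\xi/c .$$

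The protected probability is of order $d\log n/n$. It tends to zero even if the approximation error stays fixed. No estimator can go below order $d/n$. The proofs are in Appendix D.

## 5 Training

We now remove the assumption that either player is optimal.

The critic is $C_w=\langle w,\psi(\cdot)\rangle$, where $\psi$ maps into the unit ball of a Hilbert space and $\|w\|\le R$. The generator is a mixture $Q_\pi=\sum_{j\le N}\pi_jQ^j$ of arbitrary fixed samplers. Start from $w=0$ and uniform $\pi$. At each of $T$ steps, draw fresh real and fake batches and one $z_j\sim Q^j$ for each $j$. Then update both players simultaneously:

- **Critic.** Take a projected gradient ascent step, of size $R/(8\sqrt T)$, on the mini-batch objective
$$\frac1k\sum_if(C(x_i)-\bar Y)+\frac1k\sum_jf(\bar X-C(y_j)).$$
- **Generator.** Multiply $\pi_j$ by $\exp\big(-\hat g_j\sqrt{2\log N/T}/(8R)\big)$ and normalize. With $U=C(x_1)-\bar Y$,
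$$\hat g_j=f(\bar X-C(z_j))+k\Big[f\Big(U+\frac{C(y_1)-C(z_j)}k\Big)-f(U)\Big].$$

Up to a constant common to all $j$, $\hat g_j$ is unbiased for $\partial V_k/\partial\pi_j$. So this is standard stochastic mirror descent–ascent (Nemirovski et al., 2009) on the zero-sum game. Let $\bar Q$ be the average of the $T$ generators.

**Theorem 5.1.** *Suppose that some mixture $Q^*$ satisfies $|dP/dQ^*-1|\le1/3$, and let $\chi^2=Q^*(dP/dQ^*-1)^2$. Then*

$$\mathbb E\sup_g\Big(1-4\frac{\bar Qg}{Pg}\Big)_+^2\ \le\ 28\chi^2+\frac{32R\,(2+\sqrt{2\log N})}{\sqrt T}.$$

*The supremum is over all $g$ with values in $[0,1]$ such that $Pg\ge1/k$ and $g/(2Pg)$ is an available critic.*

The misspecification term does not depend on how rare the mode is. No-regret analyses of GANs (Grnarova et al., 2018; Hsieh et al., 2019) use objectives that are linear in $Q$. The RaGAN objective is not even convex in $Q$, and Lemma E.1 supplies a substitute for convexity.

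To see that averaging is responsible for the guarantee, take three points, with $0<m\le1/2$ and $0<\epsilon\le1/100$:

$$P=\Big(m,\tfrac{1-m}2,\tfrac{1-m}2\Big),\quad Q^1=\Big(m,\tfrac{(1-m)(1+\epsilon)}2,\tfrac{(1-m)(1-\epsilon)}2\Big),\quad Q^2=\Big(0,\tfrac12,\tfrac12\Big).$$

The generator can keep the rare mode $A$, which is the first point, only by slightly distorting the other two. Use one-hot features, $R=1/m$ and any $k\ge1/m$.

**Theorem 5.2.** *In this example, RaGAN training gives*

$$\liminf_{T\to\infty}\ \mathbb E\bar Q(A)/P(A)\ge1/5 .$$

*The same algorithm with the mini-batch gradients of the standard GAN, or of the RpGAN (paired or all-pairs), gives*

$$\limsup_{T\to\infty}\ \mathbb E\bar Q(A)/P(A)\le K\sqrt m/\epsilon,$$

*where $K$ is universal.*

As the mode becomes rarer, the RaGAN keeps a constant fraction of it, while the other two keep a vanishing fraction. The proofs are in Appendix E.

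## 6 Conclusion

With the logistic loss, pairing leaves the divergence unchanged up to constants. Averaging adds a penalty on the worst density ratio in the batch. This gives RaGANs a provable advantage over RpGANs, namely coverage of rare modes under misspecification. The advantage persists with restricted critics, finite data and stochastic training.

Our results have limits. The critic must be able to reach heights of order $1/P(A)$, which a tight Lipschitz constraint can prevent. The training theorem concerns the zero-sum loss and mixture generators, and we have not proved it for the non-saturating loss. Finally, the mechanism is absent for least squares, so the stability reported for that loss needs a different explanation.

## Appendices

### A Sketch of the main proof

Raise the critic by $t$ on a rare event $A$. A real sample in $A$ earns $f(t)$ in its own term. It also moves the real mean by $t/k$, and that mean enters $k$ other terms. The total change is therefore roughly

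$$P(A)\big[f(t)+kf(t/k)\big]+Q(A)\big[f(-t)+kf(-t/k)\big].$$

For $1\ll t\ll k$, this is about $t\,[(1+a)P(A)-(1+b)Q(A)]$. It grows with $t$ exactly when $P(A)/Q(A)>\kappa$. This suggests the critics used in the lower bound.

The upper bound must control every critic. We use the Fenchel inequality familiar from $f$-GANs (Nowozin et al., 2016):

$$f(t)\le\alpha t+\varphi(\alpha),\qquad\varphi(\alpha)=\sup_s\,[f(s)-\alpha s].$$

We let the slope $\alpha$ depend on the whole batch. Specifically, we lower it by the worst shortfall in the opposite batch. After a small correction, the linear terms have a nonpositive sum. What remains is the cost $\varphi(\alpha)\approx(1-\alpha)^2$, which is the squared worst shortfall.

### B Proof of the main theorem

The function $\varphi$ is convex and nonnegative, and it is finite on $(a,b)$. Since $\varphi(0)=M$ and $\varphi(1)=0$, we have $\varphi(\alpha)\le M(1-\alpha)$ on $[0,1]$.

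If $f$ is regular, convexity of $h$ gives $h(t)\ge c\min(t^2,t)$ for $t\ge0$. Hence $\varphi(\alpha)\le(1-\alpha)^2/(4c)$ when $0\le1-\alpha\le c$. Together with $\varphi\le M$, this gives $\varphi(\alpha)\le L(1-\alpha)^2$ on $[0,1]$ for some $L$.

**Lemma B.1.** *For every loss, $D^{Rc}\le D^{Sy}\le D_1\le D_2\le\cdots$ and $D_k\to D_\infty$. Moreover, for $\lambda>0$,*

$$D^{Rc}\ge\lambda\Lambda_2-Ph(\lambda\delta)-Qh(-\lambda\delta). \tag{4}$$

*Proof.* The first inequality is immediate. The second, due to Jolicoeur-Martineau (2019), follows from $f(X)+f(-Y)\le2f((X-Y)/2)$.

A mean of $k+1$ values is the average of its leave-one-out means, so $V_k\le V_{k+1}$ by concavity. The law of large numbers and bounded convergence give $V_k\uparrow V_\infty$. Taking suprema gives $D_k\uparrow D_\infty$.

Finally, the critic $\lambda\delta$ is centered, and its value is the right side of (4). ∎

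**Lemma B.2.** *Suppose that $a>-1$ and $b<\infty$. For a critic $u\ge0$,*

$$V_k(u)\ge(1+a)Pu-(1+b)Qu-\mathbb Eh(\bar X)-\mathbb Eh(-\bar Y). \tag{5}$$

*If also $h(t)\le Ht^2$, $Qu\le Pu$ and $Q(u^2)\le P(u^2)$, then*

$$V_k(u)\ge(1+a)Pu-(1+b)Qu-2H\big[(Pu)^2+P(u^2)/k\big]. \tag{6}$$

*Proof.* All slopes of $f$ lie in $[a,b]$, and $X,Y\ge0$. Thus $f(X-\bar Y)\ge f(-\bar Y)+aX$ and $f(\bar X-Y)\ge f(\bar X)-bY$. This gives (5). For (6), use $\mathbb E\bar X^2\le(Pu)^2+P(u^2)/k$ and the analogous bound for $\bar Y$. ∎

**Lemma B.3.** *Let $a_0\in[-1,0]$ and $b_0\ge1$ be such that $\Phi=\max(\varphi(a_0),\varphi(b_0))<\infty$. Suppose that $\varphi(\alpha)\le L(1-\alpha)^r$ on $[0,1]$, where $r\in\{1,2\}$. Define the shortfalls by (1) with $(a_0,b_0)$ in place of $(a,b)$. Then, for $1\le k\le\infty$,*

$$D_k\le K\big[(L+\Phi)\Lambda_r+L\,\mathbb EW_P^r+L\,\mathbb EW_Q^r\big],$$

*where $K$ depends only on an upper bound for $b_0$.*

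*Proof.*

**#1 Normalization.** Fix a critic $C$. Since $V_k$ is invariant under shifts, we may assume that $0$ is a median of $C$ under $(P+Q)/2$. Then

$$P(C>0)\le\tfrac12+\Lambda_1,\qquad Q(C<0)\le\tfrac12+\Lambda_1. \tag{7}$$

Replace $w_P$ by $w_P1_{\{C>0\}}$ and $w_Q$ by $w_Q1_{\{C<0\}}$. This only lowers the bound to be proved. Put

$$\varepsilon=\Lambda_1+\mathbb EW_P+\mathbb EW_Q,\qquad\text{so that}\qquad\varepsilon^r\le6(\Lambda_r+\mathbb EW_P^r+\mathbb EW_Q^r). \tag{8}$$

Below, $O(\varepsilon)$ hides constants that depend only on an upper bound for $b_0$. Let $\tau=K_1\varepsilon$, with $K_1$ so large that each $O(\varepsilon)$ term is at most $\tau/4$.

If $\tau>1/12$, then $V_k\le2M\le2L(12\tau)^r$, and (8) finishes the proof. So assume that $\tau\le1/12$.

Let $B=\{|\delta|>1/16\}$ and $v=4|\delta|+\tau$. Note that $(P+Q)(B)\le16^j\Lambda_j$ for $j=1,2$.

**#2 The slopes.** Define $\alpha=\alpha(x;y_1,\dots,y_k)$ to be $0$ if $W_Q>1/4$. Otherwise let

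$$\alpha=\begin{cases}a_0,&x\in B,\ C(x)>0,\\ b_0,&x\in B,\ C(x)\le0,\\ 1-3\tau-W_Q-v(x)1_{\{C(x)>0\}},&x\notin B.\end{cases}$$

The last value lies in $[0,1]$. Define $\beta=\beta(y;x_1,\dots,x_k)$ by the same rule, with $(x,C,W_Q)$ replaced by $(y,-C,W_P)$. In all cases,

$$\alpha\ge1-3\tau-4W_Q-v(x)1_{\{C(x)>0\}}-2\cdot1_B(x), \tag{9}$$

and the mirror inequality holds for $\beta$.

Let $\alpha_1(z)$ be the mean of $\alpha$ with $x$ fixed at $z$, and let $\alpha_2(z)$ be its mean with $y_1$ fixed at $z$. Let $\beta_1(z)$ and $\beta_2(z)$ be the means of $\beta$ with $y$ and $x_1$, respectively, fixed at $z$. The Fenchel inequality and the symmetry of each batch give

$$V_k(C)\le\mathbb E\varphi(\alpha)+\mathbb E\varphi(\beta)+\int C\,\big[p(\alpha_1+\beta_2)-q(\beta_1+\alpha_2)\big]. \tag{10}$$

This also holds for $k=\infty$, where $\bar X,\bar Y,W_P,W_Q$ are almost surely constant.

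**#3 The integral is nonpositive.** By symmetry, it suffices to prove that

$$p(\alpha_1+\beta_2)\le q(\beta_1+\alpha_2) \tag{11}$$

at each $z$ with $C(z)>0$.

At such a point $w_Q(z)=0$, so fixing $y_1=z$ cannot increase $W_Q$. By (7) and (9),

$$\alpha_2\ge1-\tfrac72\tau-O(\varepsilon).$$

Fixing $x_1=z$ forces $W_P\ge w_P(z)$. So $\beta_2=0$ if $w_P(z)>1/4$, and otherwise

$$\beta_2\le1-3\tau-w_P(z)+b_0Q(B).$$

*Case 1: $z\notin B$.* Here $\alpha_1\le1-4\tau-4|\delta|$. The mirror of (9) gives $\beta_1\ge1-3\tau-4\varepsilon$. Therefore

$$\alpha_1+\beta_2\le2-7\tau-4|\delta|+O(\varepsilon),\qquad\beta_1+\alpha_2\ge2-\tfrac{13}2\tau-O(\varepsilon).$$

Let $\sigma=2-\frac{27}4\tau\in[0,2]$. The first sum is at most $\sigma-4|\delta|$ and the second is at least $\sigma$. Since $p-q\le2|\delta|p$, we have $p(\sigma-4|\delta|)\le q\sigma$. This proves (11).

*Case 2: $z\in B$.* Markov's inequality gives

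$$\alpha_1=a_0\Pr(W_Q\le\tfrac14)\le\min(0,a_0+4\varepsilon),\qquad\beta_1=b_0\Pr(W_P\le\tfrac14)\ge b_0-4b_0\varepsilon .$$

Hence

$$\beta_1+\alpha_2\ge1+b_0-4\tau\ge(1+b_0)(1-2\tau)>0 .$$

If $w_P(z)>1/4$, the left side of (11) is nonpositive and we are done.

Otherwise, let $\lambda=1+a_0-w_P(z)\in[0,1]$. Then $\alpha_1+\beta_2\le\lambda-2\tau$. The definition of $w_P$ gives $p\lambda\le(1+b_0)q$. So

$$q(\beta_1+\alpha_2)\ge p\lambda(1-2\tau)\ge p(\lambda-2\tau),$$

which proves (11).

**#4 The cost.** Checking the cases in the definition of $\alpha$ gives

$$\varphi(\alpha)\le\Phi1_B(x)+L\big(4W_Q+4\tau+4|\delta(x)|\big)^r .$$

The mirror bound holds for $\beta$. Take expectations, and apply (8) and (10). ∎

**Proof of Theorem 3.1.**

*Upper bounds.* For regular $f$, apply Lemma B.3 with $r=2$. Use $(a_0,b_0)=(-1,1)$ if $a<-1$, and $(a_0,b_0)=(a,b)$ otherwise. In the second case the asymptotes make $\Phi$ finite. For the hinge loss, use $r=1$ and $(a_0,b_0)=(0,1)$.

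A positive shortfall implies $|\delta|>1/3$, and shortfalls are at most $1$. So for $k=1$ we have $\mathbb EW_P^2+\mathbb EW_Q^2\le9\Lambda_2$. This bounds $D^{Rp}$, and hence $D^{Sy}$ and $D^{Rc}$.

*Lower bounds.* For the losses in the theorem, $h(t)\le Ht^2$ on $[-1,1]$ for some $H$. By (4) with a small fixed $\lambda$, all the divergences are at least $c\Lambda_2$.

It remains to treat $W_P$ when $a>-1$, as $W_Q$ is symmetric. Now $f$ is Lipschitz, so we may take $h(t)\le Ht^2$ on all of $\mathbb R$. Let $k$ be finite. By continuity, there is $\theta\in[0,1]$ with $\theta=kP(w_P-\theta)_+$. Put

$$J=\theta^2+kP\big[(w_P-\theta)_+^2\big],\qquad u=\lambda k(w_P-\theta)_+ .$$

On the support of $u$ we have $q\le p$ and $(1+a)p-(1+b)q=pw_P$. Direct calculation gives

$$P(uw_P)=\lambda J,\qquad(Pu)^2+P(u^2)/k=\lambda^2J .$$

So (6) with $\lambda=1/(4H)$ yields $D_k\ge J/(8H)$. On the other hand,

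$$W_P^2\le2\theta^2+2\sum_{i\le k}(w_P(x_i)-\theta)_+^2,$$

so $\mathbb EW_P^2\le2J\le16HD_k$. Letting $k\to\infty$ covers the remaining case. ∎

**Proof of Corollary 3.1.** Both losses have $a=0$ and $h(t)\le t^2/2$. We may assume that $P(A)>\kappa Q(A)$. Apply (6) to $u=\lambda1_A$ and optimize over $\lambda$:

$$P(A)-\kappa Q(A)\le2\sqrt{D_k}\,\sqrt{P(A)^2+P(A)/k}. \tag{12}$$

If $P(A)\ge1/k$, the right side is at most $\sqrt{8D_k}\,P(A)$. ∎

### C Proof of Theorem 3.2

By (4), every divergence considered is at least $\lambda\Lambda_2-2\max_{|t|\le\lambda}h(t)$. Since $h(t)=o(|t|)$ at $0$, convergence in any of them implies convergence in TV. Below, Lemma B.3 is always used with $r=1$ and $L=M$.

**#1.** Take $(a_0,b_0)=(0,1)$. Then

$$\mathbb EW_P+\mathbb EW_Q\le k\,(P+Q)(|\delta|>1/3)\le3k\Lambda_1 .$$

So $D_k\le K'k\Lambda_1$ for a constant $K'$. Lemma B.1 covers the other divergences.

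**#2.** Suppose that $a\le-1$. For $\eta\in(0,1)$, take $(a_0,b_0)=(-1+\eta,1)$. Then $\Phi<\infty$ and both shortfalls are at most $\eta$. Convergence in TV gives $\limsup D^{Ra}\le2KM\eta$. Since $K$ does not depend on $\eta$, the limit is zero.

Suppose that $a>-1$. Let $P$ have full support on $\mathbb N$, let $m=P(\{n\})$, and let $Q_n$ be $P$ conditioned on $\mathbb N\setminus\{n\}$. Then $Q_n\to P$ in TV. The critic $(t/m)1_{\{n\}}$ has value

$$mf(t/m)+f(t)\ge(1+a)t-h(t).$$

For small $t>0$, this is positive and independent of $n$. By continuity, we may also leave a tiny mass at $n$, so that the supports agree.

**#3.** The condition on the density ratio says exactly that the essential suprema of both shortfalls tend to zero.

For sufficiency, take $a_0=\min(a+\eta,0)$ and $b_0=\max(b-\eta,1)$. Then $\Phi<\infty$, and each shortfall grows by at most $2\eta$. So $\limsup D^{Ra}\le4KM\eta$ for every $\eta>0$.

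For necessity, suppose that $A=\{w_P>\eta\}$ has $P(A)>0$. Apply (5) to $u=\lambda1_A/P(A)$. Since $Q(A)\le P(A)$,

$$D^{Ra}\ge\lambda\eta-h(\lambda)-h(-\lambda).$$

For small $\lambda$, this is a positive constant depending only on $\eta$ and $f$. The argument for $w_Q$ is symmetric. ∎

### D Restricted critics and finite data

**Proof of Theorem 4.1.**

**#1 Lower bound.** Write $D=D_{k,\mathcal C}$. By bounded convergence, $V_k(\lambda1_A)\le D$ for $A\in\mathcal A$. So (12) holds with $D$ in place of $D_k$. If $P(A)>3Q(A)$, it gives

$$\sqrt{P(A)}-\sqrt{3Q(A)}\le\frac{P(A)-3Q(A)}{\sqrt{P(A)}}\le2\sqrt D\Big(\sqrt{P(A)}+\frac1{\sqrt k}\Big).$$

Next, $h(t)\le t^2/2$ gives

$$V_k(\lambda1_A)\ge V_1(\lambda1_A)\ge2\lambda\big(P(A)-Q(A)\big)-\lambda^2\big(P(A)+Q(A)\big).$$

Optimizing over $\lambda$ shows that $\sqrt{P(A)}-\sqrt{Q(A)}\le\sqrt D$. Passing to complements makes the critics $-\lambda1_A$ available, and these give the exchanged inequalities. Hence $\Delta\le2\sqrt D$.

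**#2 Upper bound when $\mathcal A$ contains every event.** Let $0<t<1$, and recall that $1-\sqrt{1-t}\ge t/2$.

On $A=\{\delta>t\}$ we have $Q(A)\le(1-t)P(A)$. The first inequality in (3) gives $P(A)\le4\Delta^2/t^2$. By symmetry,

$$(P+Q)(|\delta|>t)\le16\Delta^2/t^2 .$$

On $A=\{w_P>t\}$ we have $3Q(A)\le(1-t)P(A)$. If $t\ge4\Delta$, the second inequality in (3) gives $kP(A)\le16\Delta^2/t^2$. Therefore

$$\Pr(W_P>t)\le16\Delta^2/t^2,$$

a bound which is trivial for $t<4\Delta$. The same holds for $W_Q$.

Thus $\Lambda_2$, $\mathbb EW_P^2$ and $\mathbb EW_Q^2$ are each at most $\int_0^12t\min(2,16\Delta^2/t^2)\,dt=O(\omega(\Delta^2))$. Now apply Theorem 3.1.

**#3 Upper bound in general.** We use the ROC convex hull (Provost and Fawcett, 2001), which Lin et al. (2018) also applied to mode collapse. We may assume that $\Delta<1$, since $D\le2M$.

Fix $C\in\mathcal C$. Let $\rho$ be the upper boundary of the closed convex hull of the points $(Q(C>t),P(C>t))$, $t\in\mathbb R$. It is continuous, concave and nondecreasing on $[0,1]$, with $\rho(1)=1$. Let $Q'$ be uniform on $[0,1]$. Let $P'$ have distribution function $\rho$, with an atom of mass $\rho(0)$ at $0$.

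Define $G(v)=\min\{t:Q(C>t)\le v\}$ on $(0,1)$, with $G(0)=\sup C$ and $G(1)=\inf C$. Under $Q'$, $G$ has the law of $Y$. For $t<\sup C$,

$$P'(G>t)\ge\rho(Q(C>t))\ge P(C>t).$$

So under $P'$, $G$ stochastically dominates $X$. Since $f$ is nondecreasing,

$$V_k(C;P,Q)\le V_k(G;P',Q')\le D_k(P',Q').$$

The inequalities (3) with $s=\Delta$ say that $P(A)\le\Gamma(Q(A))$, where

$$\Gamma(v)=\min\Big\{(\sqrt v+\Delta)^2,\ \Big(\frac{\sqrt{3v}+\Delta/\sqrt k}{1-\Delta}\Big)^2\Big\}.$$

This function is continuous, increasing and concave. Hence the region

$$\{(v,u)\in[0,1]^2:\ u\le\Gamma(v),\ \ 1-v\le\Gamma(1-u)\}$$

is closed and convex, and it is preserved by lowering $u$. It contains the points that define $\rho$, so it contains everything below the graph of $\rho$.

By concavity of $\rho$, every Borel set satisfies $P'(A)\le\rho(Q'(A))$. Applying this to $A$ and its complement shows that $(P',Q')$ satisfies (3), in both orders, for every Borel set. Step #2 gives $D_k(P',Q')\le K\omega(\Delta^2)$.

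**#4 Finite data.** We use the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), together with Sauer's lemma. They state that, with probability at least $1-\eta$, every $A\in\mathcal A$ satisfies

$$P(A)-P_n(A)\le\sqrt{\xi P(A)},\qquad P_n(A)-P(A)\le\sqrt{\xi P_n(A)} .$$

On this event $|\sqrt{P_n(A)}-\sqrt{P(A)}|\le\sqrt\xi$. Substituting in (3) gives

$$|\Delta(P_n,Q)-\Delta(P,Q)|\le\sqrt{3k\xi}\qquad\text{for all }Q .$$

For each $Q\in\mathcal G$, steps #1–#3 give

$$\tfrac14\Delta(P_n,\hat Q)^2\le D_{k,\mathcal C}(P_n,Q)+k\xi\le K\omega\big(\Delta(P_n,Q)^2\big)+k\xi .$$

Combine the last two displays. The claim follows because $\omega$ is continuous and increasing, $\omega(t)\ge t$, and $\omega(\lambda t)\le\lambda\omega(t)$ for $\lambda\ge1$. ∎

**Proof of Corollary 4.1.** If $|dQ/dP-1|\le c\le1/2$, then $\Delta(P,Q)\le c$. Choose $c$ so that $K\omega(c^2+c)\le1/400$. Then $\Delta(P,\hat Q)\le1/20$.

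If $P(A)\ge2\xi/c$, then $P(A)\ge1/k$. The second inequality in (3), in both orders, gives

$$0.9\sqrt{P(A)}\le\sqrt{3\hat Q(A)},\qquad0.95\sqrt{\hat Q(A)}\le(\sqrt3+0.05)\sqrt{P(A)} .$$

Squaring proves the claim. ∎

**The order $d/n$ is necessary.** Let $j\le n$. Let $\mathcal A$ consist of the subsets of $[0,1]$ with at most $j$ points, and their complements. Its VC dimension is at most $2j+1$.

Let $P$ put mass $1/(2n)$ at each of $j$ independent uniform locations, and the rest at $0$. The expected number of these locations seen in the sample is at most $j/2$. So, with probability at least $1/3$, at least $j/4$ of them are unseen. The unseen locations then form an event in $\mathcal A$ of probability at least $j/(8n)$. Given the data they are still uniform, so any estimator almost surely gives that event probability zero.

### E Proofs for training

Write $\partial_CV[\cdot]$ and $\partial_QV[\cdot]$ for the directional derivatives of $V_k(C;P,Q)$. For the logistic loss, $0<f'<2$.

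**Lemma E.1.** *Let $Q^*$ and $\chi^2$ be as in Theorem 5.1. Let $C$ be any critic, $Q$ any distribution, and $u\ge0$ any critic. Put $\bar u=\frac1k\sum_iu(x_i)$. Then*

$$\mathbb Ef(\bar u)-4Qu\ \le\ 7\chi^2+\partial_CV[u-C]-\partial_QV[Q^*-Q].$$

*Proof.* Put $U_1=X-\bar Y$, $U_2=\bar X-Y$, $\alpha=f'(U_1)$, $\beta=f'(U_2)$ and $\mu=\mathbb EX$. Let $Z=C(z)$, where $z\sim Q^*$ is independent of everything else.

Differentiating the product measure gives

$$\partial_QV[Q^*-Q]=\mathbb Ef(\bar X-Z)-\mathbb Ef(U_2)+k\,\mathbb E\Big[f\Big(U_1+\frac{C(y_1)-Z}k\Big)-f(U_1)\Big].$$

Apply Jensen's inequality to the first term and the tangent inequality to the last. By the symmetry of the fake batch,

$$\partial_QV[Q^*-Q]\le\mathbb Ef(\mu-Z)-\mathbb Ef(U_2)+\mathbb E\,\alpha(\bar Y-Z). \tag{13}$$

For the critic, $u\ge0$ and $0<\alpha,\beta<2$ give

$$\partial_CV[C-u]\le\mathbb E\,\alpha U_1+\mathbb E\,\beta(U_2-\bar u)+4Qu .$$

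By concavity, $\beta(U_2-\bar u)\le f(U_2)-f(\bar u)$. When we add (13), the terms $\mathbb Ef(U_2)$ and $\mathbb E\,\alpha\bar Y$ cancel:

$$\partial_QV[Q^*-Q]+\partial_CV[C-u]+\mathbb Ef(\bar u)-4Qu\le\mathbb Ef(\mu-Z)+\mathbb E\,\alpha(X-Z). \tag{14}$$

Given $\bar Y$, the slope $\alpha$ is a decreasing function of $X$. Hence $\mathbb E\,\alpha(X-\mu)\le0$. Put $S=\mu-Z$, which is independent of $\alpha$. The right side of (14) is then at most $(1+\mathbb E\alpha)\mathbb ES-\mathbb Eh(S)$.

Let $\gamma=1-(dP/dQ^*)(z)$. Since $\mathbb E(1-\gamma)S=\mu-PC=0$, this bound equals

$$\mathbb E\big[(1+\mathbb E\alpha)\gamma S-\log\cosh S\big].$$

For $|s|\le1$,

$$\sup_t\,(st-\log\cosh t)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}\le s^2\log2 .$$

Here $|(1+\mathbb E\alpha)\gamma|\le3|\gamma|\le1$. So the right side of (14) is at most $9(\log2)\chi^2\le7\chi^2$. ∎

**Proof of Theorem 5.1.** Let $\hat s_t$ be the stochastic gradient of the critic at step $t$. Then $\|\hat s_t\|\le8$ and $\|\hat g_t\|_\infty\le8R$. The standard regret bounds for projected gradient ascent (Zinkevich, 2003) and exponential weights (Freund and Schapire, 1997) give, along every sample path,

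$$\sup_{\|w\|\le R}\sum_t\langle\hat s_t,w-w_t\rangle\le8R\sqrt T,\qquad\sum_t\langle\hat g_t,\pi_t-\pi^*\rangle\le8R\sqrt{2T\log N},$$

where $Q^*=Q_{\pi^*}$.

Let $s_t$ be the conditional mean of $\hat s_t$. The differences $s_t-\hat s_t$ are martingale increments. So $\mathbb E\|\sum_t(s_t-\hat s_t)\|\le8\sqrt T$ and $\mathbb E\langle s_t-\hat s_t,w_t\rangle=0$. With derivatives taken at $(C_t,Q_t)$, it follows that

$$\mathbb E\sup_u\sum_t\partial_CV[u-C_t]\le16R\sqrt T,\qquad-\mathbb E\sum_t\partial_QV[Q^*-Q_t]\le8R\sqrt{2T\log N}.$$

The left side of Lemma E.1 is affine in $Q$. Averaging the lemma over $t$ therefore gives

$$\mathbb E\sup_{u\ge0}\big[\mathbb Ef(\bar u)-4\bar Qu\big]\le7\chi^2+\frac{8R(2+\sqrt{2\log N})}{\sqrt T},$$

where $u$ ranges over the available critics.

Given $g$, let $\lambda=\frac12(1-4\bar Qg/Pg)_+\le\frac12$ and $u=\lambda g/Pg$. This critic is available. Since $Pg\ge1/k$, we have $\mathbb E\bar u^2\le2\lambda^2$. Using $f(t)\ge t-t^2/2$,

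$$\mathbb Ef(\bar u)-4\bar Qu\ge\lambda\Big(1-4\frac{\bar Qg}{Pg}\Big)-\lambda^2=\frac14\Big(1-4\frac{\bar Qg}{Pg}\Big)_+^2 .$$

This proves the theorem. ∎

**Proof of Theorem 5.2.** For the RaGAN, apply Theorem 5.1 with $Q^*=Q^1$ and $g=1_A$. Here $\chi^2\le\epsilon^2/(1-\epsilon^2)$, so $\sqrt{28\chi^2}<0.06$. The limit inferior is thus at least $0.94/4>1/5$.

Now let $F(C,Q)$ be the expected objective of the standard GAN or of the RpGAN. It is concave in $C$ and linear in $Q$, and its stochastic gradients obey the same bounds as above. Using $Q^2$ as the generator's comparator, the regret bounds give

$$\mathbb E\sup_{\|w\|\le R}F(C_w,\bar Q)\le\sup_CF(C,Q^2)+O(R/\sqrt T).$$

By Theorem 3.1, the first term on the right is $O(\Lambda_1(P,Q^2))=O(m)$.

For a lower bound, let $\delta$ be computed from $(P,\bar Q)$. Use the critic $\delta$ for the standard GAN and $\delta/2$ for the RpGAN. Both have norm at most $\sqrt3\le R$. By the proof of Lemma B.1 and $h(t)\le t^2/2$, both have value at least $\Lambda_2/2\ge\Lambda_1^2/4$.

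Write $\bar Q=sQ^1+(1-s)Q^2$, so that $s=\bar Q(A)/P(A)$. Comparing the last two points gives $\Lambda_1(P,\bar Q)\ge s(1-m)\epsilon\ge s\epsilon/2$. Hence

$$\epsilon^2\,\mathbb Es^2/16\le O(m)+O(R/\sqrt T).$$

Letting $T\to\infty$ and using $\mathbb Es\le\sqrt{\mathbb Es^2}$ completes the proof. ∎
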